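# Bayesian Pick-to-Learn Dominates Convex PAC-Bayes Bounds for Majority Votes, up to Logarithmic Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes and Pick-to-Learn (P2L) both certify a classifier without a test set. Experiments often favour P2L, and we prove a general ordering between the two. Given any prior, we add label flips with a fixed hyperprior to the likelihood, and run Bayesian P2L to termination with exact inference. The output is one majority vote with its usual compression certificate. On every dataset of size $N$, we compare this certificate with the PAC-Bayes certificate for the vote of every posterior. First, for $\delta\le1/4$, it is at most the majority-vote form of Seeger's bound, with the original constants, whenever that bound is below $1/3$. It is also at most the tandem bound and the C-bounds once $O(\log N)$ is added to their complexity terms. Second, with a logarithmic allowance of the same kind, it is at most *every* valid bound, known or not, that uses only the empirical margins and the KL divergence and does not increase when margins are averaged. Third, with a prior on committees, it is within a factor of six of every such bound that is instead monotone in the margins. No instantiation of P2L achieves a factor below two for this last class. There is no converse: all these bounds can be vacuous for all posteriors while the P2L certificate tends to zero.

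## 1 INTRODUCTION

A learned model can be deployed with confidence only if its error on new data can be bounded. Methods that obtain such a bound from the training data itself are called self-certified, and two families of them give informative numbers in practice.

The first is PAC-Bayes (McAllester, 1999; Seeger, 2002). Its basic bounds concern a predictor drawn at random from a posterior, whereas the predictor one usually deploys is the majority vote, or Bayes classifier. A long line of work certifies this vote. It includes the factor-two bound (Langford and Shawe-Taylor, 2002), the C-bounds (Lacasse et al., 2006; Germain et al., 2015), the tandem bound (Masegosa et al., 2020) and margin bounds (Langford et al., 2001).

The second family rests on preferent compression (Campi and Garatti, 2023), which the Pick-to-Learn meta-algorithm makes available to any learner (Paccagnan et al., 2023, 2025). The dependence of its certificate on the number of picked points is now well understood (Garatti and Campi, 2026; Paccagnan and Tirlea, 2026).

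Marks and Paccagnan (2025) introduced a Bayesian form of P2L, so that both families can start from the same prior. On a Gaussian process (GP) classification task, their certificate was smaller than the factor-two bound and both C-bounds. They also noted that the size of the compressed set cannot be foreseen. This leaves open whether their observation reflects one dataset or a general fact, and whether a better posterior or a better inequality would reverse it.

In this paper we show that, for a suitable likelihood, it is a general fact. We add one hyperparameter to the model, the probability of a label flip, and assume exact inference. We first prove that on the picked set no posterior beats a coin flip by more than its KL divergence pays for. We then deduce that the P2L certificate is below the published first- and second-order bounds, on every dataset and for every posterior, up to logarithmic terms in their complexity. Next, we extend the comparison to all valid bounds that are convex in the empirical margins and, up to a factor of six, to all that are monotone in them. These two results use only the validity of the competing bound, so they also cover bounds not yet discovered. Finally, we establish the limits of the comparison and specialise it to GPs. Throughout, each method certifies its own classifier, as in the experiment above.

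Several ingredients have precedents. Mistake-driven learners are known to give compression schemes (Floyd and Warmuth, 1995). Graepel et al. (2005) and Hanneke and Kontorovich (2021) used this fact to improve margin bounds for linear classifiers, and theirs is the closest earlier work. Our count of the picks is a weighted-majority argument (Littlestone and Warmuth, 1994) with a mixture over learning rates (Krichevsky and Trofimov, 1981; Koolen and van Erven, 2015; Orabona and Pál, 2016). Its conclusion resembles the hard-core lemma of Impagliazzo (1995). Blum and Langford (2003) place compression and PAC-Bayes in a common framework, and Livni and Moran (2020) show that PAC-Bayes can fail on thresholds, which are easy to compress. To our knowledge, the dataset-by-dataset comparison with whole classes of valid bounds is new.

## 2 BACKGROUND

We recall the two kinds of certificate and fix notation. The dataset $D=\{z_1,\dots,z_N\}$ is a multiset of i.i.d. examples with law $\mathbb P$. All maps are assumed measurable.

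### 2.1 The Pick-to-Learn Certificate

P2L maintains a multiset $T\subseteq D$, initially empty, and a hypothesis trained on $T$. The hypothesis determines a total order on the examples and a threshold `Stop`. Examples above the threshold are called *inappropriate*. While $D\setminus T$ contains an inappropriate example, the largest one is added to $T$.

Paccagnan et al. (2023) prove that, with probability at least $1-\delta$, the probability that a new example is inappropriate for the final hypothesis is at most $\bar\varepsilon(|T|,\delta)$. Here $\bar\varepsilon(N,\delta)=1$, and for $k<N$ the number $\bar\varepsilon(k,\delta)$ is the solution in $[k/N,1)$ of

$$\frac{\delta}{2N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N}+\frac{\delta}{6N}\sum_{m=N+1}^{4N}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N}=1.\tag{1}$$

The early-stopping variant P2L-ES halts after at most $M$ picks. Let $\tilde\kappa(D)$ consist of $T$ and the examples that remain inappropriate. Marks and Paccagnan (2025, Theorem 1 and Lemma 3) show that $\bar\varepsilon(|\tilde\kappa(D)|,\delta)$ is then a valid certificate, and that $\tilde\kappa$ is preferent:

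$$\tilde\kappa(U)\subseteq V\subseteq U\ \Longrightarrow\ \tilde\kappa(V)=\tilde\kappa(U).\tag{2}$$

### 2.2 PAC-Bayes Bounds for Majority Votes

Let $\mathcal H$ be a set of voters, with a prior $\Pi$ and a loss $\ell(h,z)\in[0,1]$. In binary classification, $\ell(h,(x,y))$ is the probability that the voter $h$ fails to output $y$ at $x$. A *posterior* is any distribution $\rho$ on $\mathcal H$ with $K_\rho=\mathrm{KL}(\rho\|\Pi)<\infty$. Write

$$w_\rho(z)=\mathbb E_{h\sim\rho}\,\ell(h,z),\qquad R(\rho)=\mathbb P\{w_\rho(z)\ge1/2\}.$$

Thus $1-2w_\rho$ is the margin, and $R(\rho)$ is the risk of the majority vote with ties counted as errors. We call $w_\rho(D)=(w_\rho(z_i))_{i\le N}$ the *profile* of $\rho$. Its mean $\hat L_\rho$ is the empirical Gibbs risk.

Let $\mathrm{kl}$ be the divergence between Bernoulli laws, and let $\mathrm{kl}^{-1}(p,c)=\max\{q:\mathrm{kl}(p\|q)\le c\}$. Doubling the bound of Seeger (2002) shows that, with probability at least $1-\delta$, every posterior satisfies

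$$R(\rho)\le B_1(\rho):=2\,\mathrm{kl}^{-1}\Big(\hat L_\rho,\frac{K_\rho+\ln((N+1)/\delta)}{N}\Big).\tag{3}$$

The second-order bounds share a common form. Every random variable $W\in[0,1]$ satisfies

$$\Pr\{W\ge1/2\}\le C(W):=\min\Big\{1,\ 2\,\mathbb EW,\ \inf_{\mu<1/2}\frac{\mathbb E(W-\mu)^2}{(1/2-\mu)^2}\Big\}.$$

The choice $\mu=0$ gives the tandem inequality, and the best $\mu$ gives the C-bound (Wu et al., 2021). Let $b_r(W)$ be the law of a variable that is $\mathrm{Bin}(r,W)$ given $W$, and let $\hat W$ be a uniformly chosen entry of the profile. Define

$$B_2(\rho,\Lambda)=\sup\Big\{C(W):\ \mathrm{KL}\big(b_r(\hat W)\,\|\,b_r(W)\big)\le\frac{rK_\rho+\Lambda}{N}\ \text{ for }r=1,2\Big\}.\tag{4}$$

The factor-two bound, the tandem bound, and PAC-Bounds 1 and 2 of Germain et al. (2015) are all relaxations of (4). Each keeps one term of $C$ and some consequences of the constraints. In their published forms $\Lambda=\ln(1/\delta)+O(\log N)$.

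## 3 BAYESIAN P2L WITH LABEL FLIPS

In this section we specify the model and describe the set that P2L picks.

### 3.1 The Hierarchical Model

Draw a voter $h\sim\Pi$ and, independently, a flip probability $\theta$ from Jeffreys' prior restricted to $(0,1/2)$:

$$q(d\theta)=\frac{2\,d\theta}{\pi\sqrt{\theta(1-\theta)}}.$$

The observed label is the voter's output, flipped with probability $\theta$. The likelihood is therefore

$$p(z\mid h,\theta)=(1-\theta)(1-\ell(h,z))+\theta\,\ell(h,z)=\tfrac12+(1-2\theta)\big(\tfrac12-\ell(h,z)\big).\tag{5}$$

Such likelihoods are familiar from robust GP classification (Kim and Ghahramani, 2008). Outside binary classification we use (5) as a generalised likelihood. Let $p_T(z)$ be the mean of (5) under the joint posterior of $(h,\theta)$ given $T$.

> **Algorithm 1: Bayesian P2L with label flips**
>
> **Initialise:** $T=\emptyset$
>
> **while** some $z\in D\setminus T$ has $p_T(z)\le1/2$ **do**
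>
> &emsp;add to $T$ a minimiser of $p_T$ over $D\setminus T$, breaking ties by a fixed order
>
> **return** $T$ and the distribution $\rho_T(dh)\propto\Pi(dh)\int(1-2\theta)\prod_{z\in T}p(z\mid h,\theta)\,q(d\theta)$

This is Algorithm 3 of Marks and Paccagnan (2025) for the model (5), run to termination. It uses the cross-entropy criterion and the threshold $\ln 2$ of their classification experiment, with ties deemed inappropriate.

By (5), $p_T(z)-1/2$ is a positive multiple of $1/2-w_{\rho_T}(z)$. An example is thus inappropriate exactly when the vote of $\rho_T$ fails on it. Hence

$$\mathbb P^N\{R(\rho_T)\le\bar\varepsilon(|T|,\delta)\}\ge1-\delta.$$

All results below are deterministic statements about the value of this certificate.

### 3.2 The Compressed Set Is Hard for Every Posterior

Let $I(a)=\mathrm{kl}(a\|1/2)$ for $a\le1/2$, and let $I(a)=0$ for $a>1/2$.

**Theorem 1.** *Suppose that Algorithm 1 picks $k\ge1$ points. Let $\rho$ be any posterior, and let $a$ be the mean of $w_\rho$ over $T$. Then*

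$$k\,I(a)\le K_\rho+\ln(e\sqrt k).\tag{6}$$

The proof is in Appendix A. The theorem lets any fitted posterior predict the cost of P2L before it is run. Put $K'=K_\rho+\ln(e\sqrt N)$. Pinsker's inequality and $ka\le N\hat L_\rho$ give

$$|T|\le2N\hat L_\rho+2\sqrt{N\hat L_\rho K'}+2K'.$$

If instead $w_\rho\le1/2-\gamma$ on all of $D$, then $|T|\le K'/(2\gamma^2)$. An early-stopping budget above either value does not affect the run.

## 4 COMPARISON WITH PAC-BAYES

We start with the published bounds and then turn to arbitrary ones. The proofs are in Appendix B.

### 4.1 Published Bounds

**Theorem 2.** *For every prior, dataset and posterior $\rho$, the output of Algorithm 1 satisfies the following.*

*(a) If $\delta\le1/4$ and $B_1(\rho)<1/3$, then $\bar\varepsilon(|T|,\delta)\le B_1(\rho)$.*

*(b) For every $\delta\in(0,1)$, $\ \bar\varepsilon(|T|,\delta)\le B_2\big(\rho,\ln(23N^2/\delta)\big)$.*

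Part (a) changes no constant in either bound. The reason is the chain rule. With $t=|T|/N$ and $a\le1/2$,

$$\mathrm{kl}(ta\,\|\,\bar\varepsilon/2)\le\mathrm{kl}(t\|\bar\varepsilon)+t\,\mathrm{kl}(a\|1/2).$$

The first term is the statistical price of compression, and it corresponds to the confidence term of PAC-Bayes. The second is controlled by (6), and it corresponds to the KL term.

The gain can be substantial. If $\hat L_\rho=0$ and $\ln(N/\delta)\ll K_\rho\ll N$, the P2L certificate is at most about $K_\rho/(N\ln2)$, against $2K_\rho/N$ for (3). If the profile is constant at $1/2-\gamma$, the factor-two and tandem bounds are at least $(1-2\gamma)^2$ for every $N$, while P2L picks only $O((K_\rho+\ln N)/\gamma^2)$ points.

### 4.2 All Convex Bounds

We now ask whether a better inequality could reverse the comparison.

**Definition 1.** A *PAC-Bayes bound of level $\delta'$* is a function $B:[0,1]^N\times[0,\infty)\to[0,\infty]$, symmetric in its first $N$ arguments and nondecreasing in the last, with the following property. For every binary classification problem on a finite input set, every prior on deterministic classifiers, and every $\mathbb P$,

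$$\mathbb P^N\{R(\rho)\le B(w_\rho(D),K_\rho)\text{ for all }\rho\}\ge1-\delta'.$$

The bound is *convex* if it does not increase when any group of entries of the profile is replaced by their average. It is *monotone* if it is nondecreasing in each entry.

A bound is convex whenever it depends on the profile through its mean and, in a nondecreasing way, through averages of convex functions. This includes the factor-two bound, the tandem bound, PAC-Bound 1, and bounds built on higher moments or convex surrogate losses. Bounds that count small margins are monotone. Bounds that exploit the structure of a particular prior fall outside the definition.

**Theorem 3.** *Let $B$ be any convex PAC-Bayes bound of level $\delta/(4N)$. For every prior and dataset, the output of Algorithm 1 satisfies*

$$\bar\varepsilon(|T|,\delta)\le\inf_\rho B\big(w_\rho(D),\,K_\rho+\ln(3\sqrt N)\big).$$

Algorithm 1 does not depend on $B$ and does not optimise over posteriors. One run competes with all bounds and all posteriors at once. For bounds of the usual form, the two allowances together add $O(\log N)$ to the quantity $K_\rho+\ln(1/\delta)$.

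The proof turns the run into a second learning problem. In that problem, a posterior with the averaged profile and no larger divergence has true risk at least $\bar\varepsilon(|T|,\delta)$, up to an arbitrarily small error. A valid bound cannot report less.

### 4.3 All Monotone Bounds

Non-convex bounds can discount outliers with very negative margins. To compete with them we sample committees, as in the margin analysis of Schapire et al. (1998).

For odd $r$, a *committee* is a tuple $(h_1,\dots,h_r)$ of voters. Its loss at $z$ is the probability that a majority of independent $\mathrm{Bernoulli}(\ell(h_i,z))$ variables equal one. In binary classification this is the error of the committee's majority. The *committee prior* is

$$\bar\Pi=\sum_{j\ge1}\frac{\Pi^{\otimes(2j-1)}}{j(j+1)}.$$

**Theorem 4.** *Let $B$ be any monotone PAC-Bayes bound of level $\delta/(4N)$. For every prior $\Pi$ and dataset, Algorithm 1 run with the prior $\bar\Pi$ satisfies*

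$$\bar\varepsilon(|T|,\delta)\le6\inf_\rho B\big(w_\rho(D),\,K_\rho+\ln(11\sqrt N)\big),$$

*where $\rho$ ranges over posteriors on the original voters and $K_\rho=\mathrm{KL}(\rho\|\Pi)$.*

Since $\bar\Pi$ gives weight $1/2$ to single voters, the same run also satisfies Theorem 3 with $\ln2$ added to $K_\rho$.

### 4.4 Limits of the Comparison

Call a deterministic configuration of P2L-ES *classifying* if, for each hypothesis and input, at most one of the two labels is appropriate. Its learner, order and budget are otherwise arbitrary, and may depend on $N$.

**Proposition 1.** *(a) Let $1\le k\le N$ and $a<1/2$. There is a prior such that every classifying configuration has $|\tilde\kappa(D)|\ge k$ on some dataset that admits a posterior with constant profile $a$ and $K_\rho=kI(a)$.*

*(b) Fix $\delta$. There are a prior and monotone bounds $B$ of level $\delta/(4N)$ such that, as $N\to\infty$, every classifying configuration satisfies*

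$$\bar\varepsilon(|\tilde\kappa(D)|,\delta)\ge(2-o(1))\,B\big(w_\rho(D),K_\rho+\ln(11\sqrt N)\big)$$

*for some dataset and posterior.*

By (a), no instantiation of P2L improves on the guarantee (6) for constant profiles, apart from the logarithm. By (b), convexity cannot simply be dropped from Theorem 3, and the best factor in Theorem 4 lies between two and six.

In the opposite direction there is no finite factor.

**Proposition 2.** *For every $N\ge100$ there are a prior on two randomised classifiers and a data distribution with the following properties. Every PAC-Bayes bound of any level $\delta'<1$ is at least one at every posterior. Algorithm 1 picks at most $\lceil\sqrt2N^{1/4}\rceil$ points, so its certificate is $O(N^{-3/4})$ for fixed $\delta$.*

## 5 CONSEQUENCES FOR GAUSSIAN PROCESSES

Let $\Pi$ be a GP prior, possibly with a hyperprior on its kernel, and let $\ell(f,(x,y))=\mathbb I\{\operatorname{sign}f(x)\ne y\}$. Algorithm 1 is then a greedy subset-of-data GP classifier. The majority vote of a Gaussian posterior is the sign of its mean, so Theorem 2(a) reads as follows.

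**Corollary 1.** *Let $\delta\le1/4$. On every dataset, the certificate of the greedy subset-of-data classifier with likelihood (5) and exact inference is at most the bound (3) of every approximate GP posterior for which that bound is below $1/3$. This includes Laplace, expectation propagation and sparse variational posteriors.*

The same holds for regression with the loss $\mathbb I\{|f(x)-y|>\gamma\}$. The certified predictor is then a median of $f(x)$ under $\rho_T$, which lies within $\gamma$ of $y$ whenever $w_{\rho_T}(x,y)<1/2$. If the prior is learned on a separate portion of the data, all results apply to the remaining portion.

Exact inference is simple for a finite set of deterministic voters, because the weight of each voter is a one-dimensional integral determined by $|T|$ and its error count. For GPs it must be approximated. The certificate stays valid for any approximation that is a fixed function of the picks. If each picked point has exact predictive probability at most $1/2+\zeta$, the proof of Theorem 1 gives (6) with $2\zeta k$ added on the right.

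For the plain probit likelihood we do not claim dominance. With exact inference, the first step of that proof still gives $|T|\le-\log_2p(y_D\mid X_D)$.

## 6 CONCLUSIONS

We have shown that one run of Bayesian P2L, with label flips and exact inference, yields a certificate at least as small as every convex PAC-Bayes certificate for a majority vote from the same prior, up to logarithmic terms. With a committee prior it is within a constant factor of every monotone one. These results compare certificates. They do not order the true risks of the two classifiers, nor do they compare either method with a test set. Two questions remain: the best factor in Theorem 4, and whether an efficient approximate inference scheme for GPs retains the guarantee.

# Appendix

## A ADDITIONAL MATERIAL FOR SECTION 3

### A.1 Proof of Theorem 1

We bound the marginal likelihood of the picked set,

$$Z=\iint\prod_{z\in T}p(z\mid h,\theta)\,q(d\theta)\,\Pi(dh),$$

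from both sides. It is the product of the predictive probabilities of the picks at the times they were made. Each of these is at most $1/2$, so

$$Z\le2^{-k}.\tag{A.1}$$

For the lower bound we may assume $a\le1/2$, since (6) is otherwise trivial. For real $s\in[0,k]$ put

$$m(s)=\int\theta^s(1-\theta)^{k-s}q(d\theta),\qquad s_h=\sum_{z\in T}\ell(h,z).$$

The weighted AM-GM inequality gives $p(z\mid h,\theta)\ge\theta^{\ell(h,z)}(1-\theta)^{1-\ell(h,z)}$, so $Z\ge\mathbb E_\Pi\,m(s_h)$. The function $\ln m$ is convex by Hölder's inequality. The change-of-measure inequality, followed by Jensen's inequality, gives

$$\ln Z\ge\mathbb E_\rho\ln m(s_h)-K_\rho\ge\ln m(ka)-K_\rho.\tag{A.2}$$

Let $s=ka\le k/2$. For $\theta\le1/2$ we have $\theta^s(1-\theta)^{k-s}\ge(1-\theta)^s\theta^{k-s}$. Therefore

$$m(s)\ge\frac1\pi\int_0^1\theta^{s-1/2}(1-\theta)^{k-s-1/2}d\theta=\frac{\Gamma(s+\frac12)\,\Gamma(k-s+\frac12)}{\pi\,k!}.$$

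The digamma function $\psi$ is concave, so $\psi(x+\frac12)\ge\int_x^{x+1}\psi=\ln x$ for $x>0$. Integrating from zero gives $\Gamma(x+\frac12)\ge\sqrt\pi\,x^xe^{-x}$. Also $k!\le e\sqrt k\,k^ke^{-k}$. Hence

$$m(ka)\ge\frac{a^{ka}(1-a)^{k(1-a)}}{e\sqrt k}=\frac{2^{-k}e^{kI(a)}}{e\sqrt k}.$$

Combining this with (A.1) and (A.2) proves (6). □

## B ADDITIONAL MATERIAL FOR SECTION 4

We first prove two lemmas, one about the compression certificate and one about arbitrary valid bounds.

### B.1 Two Lemmas

Write $\beta(k,\varepsilon)=\Pr\{\mathrm{Bin}(N,\varepsilon)=k\}$ and $t=k/N$. Then

$$\beta(k,\varepsilon)=\beta(k,t)\,e^{-N\mathrm{kl}(t\|\varepsilon)}.\tag{B.1}$$

We have $\beta(k,t)=1$ for $k\in\{0,N\}$. For other $k$, Stirling's bounds (Ash, 1965, Lemma 4.7.1) give

$$\frac1{\sqrt{2N}}\le\frac1{\sqrt{8k(1-t)}}\le\beta(k,t)\le\frac1{\sqrt{2\pi k(1-t)}}.\tag{B.2}$$

**Lemma 1.** *If $k<N$ and $t\le\varepsilon\le\bar\varepsilon(k,\delta)$, then*

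$$\beta(k,\varepsilon)\ge\frac{\delta}{2N\varepsilon+\delta(k+1)}.\tag{B.3}$$

*For every $k\le N$, the number $\bar\varepsilon=\bar\varepsilon(k,\delta)$ satisfies*

$$\beta(k,\bar\varepsilon)\ge\frac\delta{3N},\qquad N\,\mathrm{kl}(t\|\bar\varepsilon)\le\ln\frac{3N}\delta.\tag{B.4}$$

*Proof.* The case $\varepsilon=0$ of (B.3) is immediate, so let $\varepsilon>0$. The first term of (1) increases with $\varepsilon$, so it is at most one for $\varepsilon\le\bar\varepsilon$. Summing over the time of the $(k+1)$-th success gives

$$\sum_{m=k}^{N-1}\binom mk\varepsilon^{k+1}(1-\varepsilon)^{m-k}=\Pr\{\mathrm{Bin}(N,\varepsilon)>k\}.$$

These two facts imply $\delta\Pr\{\mathrm{Bin}(N,\varepsilon)>k\}\le2N\varepsilon\,\beta(k,\varepsilon)$.

Since $k\le N\varepsilon$, the binomial probabilities are nondecreasing on $\{0,\dots,k\}$. Thus $\Pr\{\mathrm{Bin}(N,\varepsilon)>k\}\ge1-(k+1)\beta(k,\varepsilon)$, and (B.3) follows.

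For $k<N$, (B.4) follows from (B.3) and (B.1). For $k=N$ it holds because $\bar\varepsilon=1$. □

The next lemma uses independent random voters, as do the tightness examples of Langford (2005) and Grønlund et al. (2019).

**Lemma 2.** *Let $B$ be a PAC-Bayes bound of level $\delta'$. Let $a_1,\dots,a_k,b\in[0,1]$ and $c\in(1/2,1]$. If $\beta(k,\varepsilon)>\delta'$ and $\sum_{i\le k}\mathrm{kl}(a_i\|c)\le K<\infty$, then*

$$B\big((a_1,\dots,a_k,b,\dots,b),K\big)\ge\varepsilon.$$

*Proof.* Take $J$ hard inputs, each of probability $\varepsilon/J$, and one easy input of probability $1-\varepsilon$. All labels are $+1$. Under the prior, a classifier errs independently across inputs, with probability $c$ at each hard input and $b$ at the easy one.

Consider the event that the sample contains exactly $k$ hard examples, all distinct. Its probability tends to $\beta(k,\varepsilon)$ as $J\to\infty$, so it exceeds $\delta'$ for large $J$.

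On this event, let $\rho$ be the product distribution obtained by changing the error probabilities at the sampled hard inputs to $a_1,\dots,a_k$. Its profile is the stated one, up to order, and $K_\rho\le K$. At every other hard input $w_\rho=c>1/2$, so $R(\rho)\ge\varepsilon(1-k/J)$.

The bound cannot fail on the whole event. Since it is symmetric and nondecreasing in $K$, its value in the statement is at least $\varepsilon(1-k/J)$. Let $J\to\infty$. □

### B.2 Proof of Theorem 2

Let $k=|T|$, $t=k/N$ and $\bar\varepsilon=\bar\varepsilon(k,\delta)$. Let $a$ be the mean of $w_\rho$ over $T$, with $a=1/2$ if $k=0$.

**Part (a).** Put $\varepsilon=\min(\bar\varepsilon,1/3)$, $t'=\min(t,1/3)$ and $a'=\min(a,1/2)$. Compare the distributions $(t'a',\,t'(1-a'),\,1-t')$ and $(\varepsilon/2,\,\varepsilon/2,\,1-\varepsilon)$. The chain rule and data processing give

$$N\,\mathrm{kl}(t'a'\|\varepsilon/2)\le N\,\mathrm{kl}(t'\|\varepsilon)+kI(a).\tag{B.5}$$

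We show that the right side is at most $K_\rho+\ln((N+1)/\delta)$.

- If $t\ge1/3$, then $t'=\varepsilon$. The claim follows from Theorem 1 and $e\sqrt N\le(N+1)/\delta$.
- If $k=0$, then (B.1) and (B.3) bound the right side by $\ln((2N/3+\delta)/\delta)$.
- If $0<t<1/3$, then $2N\varepsilon+\delta(k+1)\le(3N+1)/4$. By (B.1)–(B.3) and Theorem 1, the right side is at most
$$K_\rho+\ln\Big(\frac{e}{\sqrt{4\pi/3}}\cdot\frac{3N+1}{4\delta}\Big).$$
This suffices because $e/\sqrt{4\pi/3}<4/3$.

Now $\hat L_\rho\ge ta\ge t'a'$, and $\mathrm{kl}^{-1}$ is nondecreasing in its first argument. So (B.5) yields $\varepsilon\le B_1(\rho)$. Since $B_1(\rho)<1/3$, we must have $\varepsilon=\bar\varepsilon$.

**Part (b).** We construct a variable $W$ that is feasible in (4) and has $C(W)\ge\bar\varepsilon$.

The variance of $w_\rho$ over $T$ equals $\lambda a(1-a)$ for some $\lambda\in[0,1]$; take $\lambda=0$ if $k=0$. For $x\in[0,1]$, let $V_x$ be a $\mathrm{Bernoulli}(x)$ variable with probability $\lambda$, and the constant $x$ otherwise. Then $V_a$ has the same first two moments as the profile on $T$.

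Let $U$ be a uniformly chosen entry of the profile outside $T$, with $U=0$ if $k=N$. Put $a''=\max(a,1/2)$, and define

$$W'=\begin{cases}V_a&\text{with probability }t,\\U&\text{otherwise,}\end{cases}\qquad W=\begin{cases}V_{a''}&\text{with probability }\bar\varepsilon,\\U&\text{otherwise.}\end{cases}$$

For $r\le2$ the law $b_r$ depends only on two moments, so $b_r(W')=b_r(\hat W)$.

Revealing which branches were taken can only increase the divergence. On the $U$ branch the two laws agree. On the other branch, the $r$ trials are either copies of one Bernoulli variable or $r$ independent ones, with parameter $a$ under $W'$ and $a''$ under $W$. By the chain rule, (B.4) and Theorem 1,

$$N\,\mathrm{KL}\big(b_r(\hat W)\|b_r(W)\big)\le N\,\mathrm{kl}(t\|\bar\varepsilon)+rkI(a)\le rK_\rho+\ln\frac{3e^2N^2}\delta.$$

Since $3e^2<23$, the variable $W$ is feasible.

Finally, $W$ has conditional mean $a''\ge1/2$ on an event of probability $\bar\varepsilon$. Hence $2\,\mathbb EW\ge\bar\varepsilon$. Jensen's inequality on that event also gives $\mathbb E(W-\mu)^2\ge\bar\varepsilon(1/2-\mu)^2$ for every $\mu<1/2$. Thus $C(W)\ge\bar\varepsilon$. □

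### B.3 Proof of Theorem 3

Fix $\rho$, and let $k=|T|$ and $K=K_\rho+\ln(3\sqrt N)$. Let $a$ and $b$ be the means of $w_\rho$ over $T$ and $D\setminus T$, taking the mean over an empty set to be $1/2$. Averaging within these two groups gives

$$B(w_\rho(D),K)\ge B\big((\underbrace{a,\dots,a}_{k},b,\dots,b),K\big).$$

There is a $c>1/2$ with $k\,\mathrm{kl}(a\|c)\le K$. If $a>1/2$, take $c=a$. Otherwise Theorem 1 and $e<3$ give $k\,\mathrm{kl}(a\|1/2)<K$, and any $c$ close enough to $1/2$ works.

By (B.4), $\beta(k,\bar\varepsilon(k,\delta))>\delta/(4N)$. Lemma 2 shows that the right side above is at least $\bar\varepsilon(k,\delta)$. □

### B.4 Proof of Theorem 4

Fix $\rho$. Let $n=|T|$, $k=\lceil n/6\rceil$ and $K=K_\rho+\ln(11\sqrt N)$. List the values $I(w_\rho(z))$ for $z\in T$ as $I_1\le\dots\le I_n$. The first two steps prove that

$$\sum_{i\le k}I_i<K.\tag{B.6}$$

This is clear if $n=0$ or $I_k=0$, so in those steps we assume $I_k>0$.

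**Step 1: a committee posterior.** Let $r=2j-1$ be the smallest odd integer with $s:=rI_k\ge1$. Since $I_k\le\ln2$, we have $s\le1+2\ln2<2.4$. The posterior $\rho^{\otimes r}$ satisfies

$$\mathrm{KL}(\rho^{\otimes r}\|\bar\Pi)=rK_\rho+\ln(j(j+1))\le r(K_\rho+\ln2).$$

Its mean loss at a point with $w_\rho=w$ is $\Pr\{\mathrm{Bin}(r,w)>r/2\}$. If $w<1/2$, each of the $2^{r-1}$ outcomes in this event has probability at most $(w(1-w))^{r/2}$. The mean loss is therefore at most

$$\tfrac12e^{-r\,\mathrm{kl}(1/2\|w)}\le\tfrac12e^{-rI(w)}.$$

For the last inequality, put $x=1-2w$ and compare the series

$$\mathrm{kl}(1/2\|w)=\sum_{i\ge1}\frac{x^{2i}}{2i},\qquad I(w)=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$

So the mean loss at the $i$-th point of $T$ is at most $g(I_i)$, where $g(0)=1$ and $g(x)=e^{-rx}/2$ for $x>0$. The function $g$ is convex and nonincreasing. With $u=e^{-s}$, it follows that

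$$g(I_i)\le\frac u2+\Big(1-\frac u2\Big)\Big(1-\frac{I_i}{I_k}\Big)_+.$$

Define

$$v=\frac1n\sum_{i\le n}\Big(1-\frac{I_i}{I_k}\Big)_+=\frac1n\Big(k-\frac1{I_k}\sum_{i\le k}I_i\Big)\le\frac{k-1}n<\frac16.$$

The mean loss $a$ of $\rho^{\otimes r}$ over $T$ then satisfies $1-2a\ge1-u-v(2-u)$.

**Step 2: applying Theorem 1.** Since $u\le1/2$, we have $2-u\le3(1-u)$. Hence $1-2a\ge(1-u)(1-3v)>0$, and Pinsker's inequality gives

$$I(a)\ge\tfrac12(1-u)^2(1-3v)^2\ge3(1-u)^2\big(\tfrac16-v\big).$$

The function $3(1-e^{-s})^2-s$ is concave on $[1,2.4]$ and positive at both endpoints. So $I(a)\ge rI_k(1/6-v)$.

Apply Theorem 1 with the prior $\bar\Pi$ and the posterior $\rho^{\otimes r}$, and divide by $r$:

$$nI_k\big(\tfrac16-v\big)\le K_\rho+\ln2+\ln(e\sqrt N).$$

Since $k<n/6+1$ and $I_k\le\ln 2$,

$$\sum_{i\le k}I_i=I_k(k-nv)\le nI_k\big(\tfrac16-v\big)+\ln2\le K_\rho+\ln(4e\sqrt N).$$

As $4e<11$, this proves (B.6).

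**Step 3: applying Lemma 2.** Lower the profile entries of the $k$ points in (B.6) to $a_i=\min(w_\rho,1/2)$, and lower all other entries to zero. By monotonicity this does not increase $B$. By (B.6), $\sum_{i\le k}\mathrm{kl}(a_i\|c)\le K$ for some $c>1/2$.

Let $\bar\varepsilon=\bar\varepsilon(n,\delta)$ and $\varepsilon=\max(k/N,\bar\varepsilon/6)$. Since $k\ge n/6$, monotonicity and joint convexity of $\mathrm{kl}$ give

$$\mathrm{kl}\Big(\frac kN\Big\|\varepsilon\Big)\le\mathrm{kl}\Big(\frac n{6N}\Big\|\frac{\bar\varepsilon}6\Big)\le\frac16\,\mathrm{kl}\Big(\frac nN\Big\|\bar\varepsilon\Big).$$

By (B.1), (B.2) and (B.4),

$$\beta(k,\varepsilon)\ge\frac1{\sqrt{2N}}\Big(\frac\delta{3N}\Big)^{1/6}>\frac\delta{4N}.$$

Lemma 2 gives $B(w_\rho(D),K)\ge\varepsilon\ge\bar\varepsilon/6$. □

### B.5 Proof of Proposition 1

**Part (a).** Take $k$ distinct inputs, repeated to make $N$ examples, and the uniform prior on their $2^k$ labellings. Copies of an input will share a label. We fix the labels while the algorithm runs.

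At each iteration, consider the unpicked examples whose labels are fixed, together with both labelled versions of each undecided input. If the largest of these belongs to an undecided input, give that input the corresponding label. The largest element is then the algorithm's pick, however the other labels are later chosen.

An undecided input always has an inappropriate version, so the run can end with undecided inputs only by exhausting its budget. In that case, give each of them an inappropriate label. Every input now appears in $\tilde\kappa(D)$.

The posterior that errs independently with probability $a$ at each input has constant profile $a$ and $K_\rho=kI(a)$.

**Part (b).** Take one input and the uniform prior on the two constant classifiers. Let $m=\lfloor N/3\rfloor$. Let $D_+$ contain $N-m$ positive and $m$ negative examples, and let $D_-$ be its mirror image.

Suppose $|\tilde\kappa(D_+)|<2m$. Then some positive example lies outside $\tilde\kappa(D_+)$, so the positive label is appropriate and the negative label is not. Thus $\tilde\kappa(D_+)$ contains all $m$ negative examples and fewer than $m$ positive ones.

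If also $|\tilde\kappa(D_-)|<2m$, the two compressed sets are different. Both are contained in the dataset $V$ with $m$ examples of each label, and $V$ is contained in both $D_+$ and $D_-$. This contradicts (2). So on one of the two datasets the certificate is at least $2m/N=2/3-o(1)$.

Now let $r=\lceil\ln N\rceil$. Apply Seeger's bound to $r$ independent voters, with loss one when any of them errs. Since $1-(1-w)^r\ge1-2^{-r}$ for $w\ge1/2$,

$$B(w,K)=\frac1{1-2^{-r}}\,\mathrm{kl}^{-1}\Big(\frac1N\sum_i\big(1-(1-w_i)^r\big),\ \frac{rK+\ln(4N(N+1)/\delta)}N\Big)$$

is a monotone bound of level $\delta/(4N)$. The point mass on the majority label has a profile with $m$ ones and $N-m$ zeros, and $K_\rho=\ln2$. At this profile and $K=\ln2+\ln(11\sqrt N)$, the bound equals $1/3+o(1)$. □

### B.6 Proof of Proposition 2

Let $\gamma=1/(4\sqrt N)$, and let $\mathbb P$ be concentrated on one example. Take the uniform prior on two voters $h_1$ and $h_2$, with losses $1/2-\gamma$ and $1$ on that example. Every posterior has a constant profile $w\ge1/2-\gamma$.

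We apply Lemma 2 with $k=N$ and $\varepsilon=1$. If $w>1/2$, take $c=w$. If $w\le1/2$, then $\rho(h_2)<2\gamma\le1/20$, and so

$$K_\rho\ge\mathrm{kl}(1/20\,\|\,1/2)>1/4=4N\gamma^2\ge N\,\mathrm{kl}(w\|1/2).$$

Any $c$ slightly above $1/2$ then works. In both cases $B(w_\rho(D),K_\rho)\ge1$.

After $k\ge1$ picks, Algorithm 1 stops if

$$\gamma\int(1-2\theta)\big(\tfrac12+(1-2\theta)\gamma\big)^kq(d\theta)>\frac12\int(1-2\theta)\,\theta^kq(d\theta).$$

With $u=2\theta$, the hyperprior has density $2/(\pi\sqrt{u(2-u)})$ on $(0,1)$. The left side is at least $2^{-k}\cdot2\gamma/\pi$. The right side is at most

$$\frac{2^{-k}}\pi\int_0^1(1-u)u^{k-1/2}du<\frac{2^{-k}}{\pi k^2}.$$

The algorithm therefore stops once $k^2\ge1/(2\gamma)=2\sqrt N$. The rate of the certificate follows from (B.4) and the inequality $\mathrm{kl}(t\|\varepsilon)\ge(\varepsilon-t)^2/(2\varepsilon)$ for $\varepsilon\ge t$. □
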